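# THE WORST-CASE DUALITY GAP OF A NONCONVEX PROGRAMMING PROBLEM WITH AN $L_p$ NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mond and Schechter proved a duality theorem for minimizing $f(x)+\|Sx\|_p$ subject to $g(x)\ge0$, with $f$ convex and $g$ concave. We drop convexity and write the dual in Lagrangian form. Suppose that $1<p<\infty$, that the constraints are strictly feasible (or affine and consistent), and that $f-y'g$ has an affine minorant for some $y\ge0$. We find the exact supremum of the duality gap over all linear terms added to $f$ and all positive weights on the norm. It is given by a convex hull taken along rays and does not depend on $p$. It vanishes if and only if strong duality holds for every linear term.

## Introduction

The subject of this paper is the problem

$$(P)\qquad \text{Minimize } F(x)=f(x)+\|Sx\|_p\quad\text{subject to } g(x)\ge0 .$$

The functions $f:R^n\to R$ and $g:R^n\to R^m$ are differentiable, the matrix $S$ has $k$ rows, $1<p<\infty$ and $1/p+1/q=1$. Put $L(x,y,v)=f(x)+v'Sx-y'g(x)$. We pair $(P)$ with

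$$(D)\qquad \text{Maximize } G(y,v)=\inf_u L(u,y,v)\quad\text{subject to } y\ge0,\ \|v\|_q\le1 .$$

Mond and Schechter [13] maximize $L(u,y,v)$ over the same $(y,v)$ and over the stationary points $u$ of $L$. They take $f$ convex and $g$ concave, so that stationary points are minimizers. Under a constraint qualification they show that an optimal $x_0$ yields a dual solution with $u=x_0$ and the same value. The case $p=2$ is due to Mond [12], and Schechter [18] treats more general nondifferentiable convex problems.

We determine how much convexity this theorem needs and how much is lost without it. Assume that

$(A)$ *either $g(\hat x)>0$ for some $\hat x$, or $g$ is affine and $(P)$ is feasible; and $f-y'g$ has an affine minorant for some $y\ge0$.*

In Section 2 we define a number $\rho(S)\in[0,\infty]$ which depends only on $f$, $g$ and the null space of $S$. Our main result, Theorem 4.3, says that $\rho(S)$ is exactly the supremum of the gap when $f$ is replaced by $f+c'x$ and $S$ by $\lambda S$, $\lambda>0$. It also says that, already for $\lambda=1$, strong duality holds for all $c$ if and only if $\rho(S)=0$. So if duality holds for all $c$ in Mond's case $p=2$, it does so for every $p$.

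Theorem 4.4 compares the gaps for two values of $p$, with a sharp exponent. Section 5 gives nonconvex problems with $\rho(S)=0$ and recovers the strong duality theorem of [13]. The criterion concerns the whole family of linear terms: a single problem may have no gap although $\rho(S)>0$. We do not treat the converse duality theorem of [13].

Earlier results for nonconvex data are of three kinds.

* Invexity [5] and convexlikeness [7] give sufficient conditions for duality.
* The dual value is the value of a convexified problem [4, 9], and this leads to upper estimates of the gap [1]. We use this principle too.
* Duality under all linear perturbations has been characterized by identities between epigraphs of conjugate functions [3, 10]. For $(P)$ these involve the conjugate of the whole objective, and hence $p$.

We know of no earlier statement of the exact value of the worst gap, or of its independence of $p$.

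Our main tool is Lemma 1.2. It is in the spirit of Rubinov's representation of functions convex along rays by minima of affine functions [17]. Our minorants, an affine function minus a multiple of a norm, come from Azimov and Gasimov [2]. It is observed in [14, Remark 3.2] that those with vertex over the origin need not recover the function. Lemma 1.2 identifies what they do recover when the function has an affine minorant.

## 1. A transposition theorem

We write $|\cdot|$ for the Euclidean norm and $N(x)=N_p(x)=\|Sx\|_p$. Since $N$ is finite and is the support function of $\{S'v:\|v\|_q\le1\}$, Fenchel's theorem [15, Theorem 31.1] gives

$$\inf_x\,[h(x)+N(x)]=\max_{\|v\|_q\le1}\ \inf_x\,[h(x)+v'Sx] \tag{1}$$

for every closed proper convex function $h$.

A *mixture* is a finite family of points $w_j$ with weights $\mu_j>0$ of sum one. Its *mean* is $w=\sum\mu_jw_j$. Let $\varphi:R^n\to(-\infty,\infty]$ be finite somewhere and have an affine minorant. The supremum $\varphi^{**}$ of its affine minorants is its greatest closed convex minorant [15, §12]. Equivalently, $\varphi^{**}(x)$ is the least limit of $\sum\mu_j\varphi(w_j)$ along sequences of mixtures with $w\to x$.

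For $a,b\in R^k$ let $\tau(a,b)$ be the Euclidean distance from $b$ to the ray $\{ta:t\ge0\}$. Define $\varphi_S(x)$ to be the least limit of $\sum\mu_j\varphi(w_j)$ along sequences of mixtures with

$$w\to x,\qquad \sum\mu_j\,\tau(Sx,Sw_j)\to0 . \tag{2}$$

A least limit exists by a diagonal argument. Thus we convexify $\varphi$ at $x$ using only points whose images lie, in the limit, on the ray through $Sx$. The exponent $p$ plays no part in this definition.

If $\ker S_1\subseteq\ker S_2$, then $S_2=TS_1$ for some matrix $T$, so (2) for $S_1$ implies (2) for $S_2$. Hence $\varphi_S$ depends on $S$ only through $\ker S$, and

$$\varphi^{**}\le\varphi_S\le\varphi_I\le\varphi . \tag{3}$$

Let $v(a)$ be the gradient of $\|\cdot\|_p$ at $a\neq0$, let $v(0)=0$, and put

$$B(a,b)=B_p(a,b)=\|b\|_p-v(a)'b .$$

As $v(a)'a=\|a\|_p$, every mixture satisfies

$$\sum\mu_jN(w_j)=N(x)+v(Sx)'S(w-x)+\sum\mu_jB(Sx,Sw_j). \tag{4}$$

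LEMMA 1.1. *Fix $a\in R^k$. There is a constant $C$ with $0\le B(a,b)\le C\tau(a,b)$ for all $b$. For each $\eta>0$ there is a constant $M$ with*

$$\tau(a,b)\le\eta\|b\|_p+MB(a,b)\quad\text{for all } b .$$

PROOF. By Hölder's inequality and its case of equality, $B(a,\cdot)$ is nonnegative and vanishes exactly on the ray through $a$. Here we use $1<p<\infty$. It is also Lipschitz, which gives the first assertion. On the compact set where $\|b\|_p=1$ and $\tau(a,b)\ge\eta$, the ratio $\tau/B$ is bounded. The second assertion follows by homogeneity in $b$. ∎

LEMMA 1.2. *For every $x$,*

$$\varphi_S(x)=\sup_{\lambda>0}\,\big[(\varphi+\lambda N)^{**}(x)-\lambda N(x)\big].$$

PROOF. Along a sequence satisfying (2), formula (4) and Lemma 1.1 give $\sum\mu_jN(w_j)\to N(x)$. Therefore $(\varphi+\lambda N)^{**}(x)\le\varphi_S(x)+\lambda N(x)$ for each $\lambda$.

For the reverse inequality let $\alpha$ be a real number exceeding the supremum. For each $\lambda=1,2,\dots$ there is a mixture with $|w-x|\le\lambda^{-2}$ and

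$$\sum\mu_j[\varphi(w_j)+\lambda N(w_j)]<\alpha+\lambda N(x).$$

Put $J=\sum\mu_jB(Sx,Sw_j)\ge0$. By (4),

$$\sum\mu_j\varphi(w_j)+\lambda J<\alpha+O(1/\lambda). \tag{5}$$

The first sum is bounded below, because $\varphi$ has an affine minorant and $w\to x$. Hence $J\to0$, and (4) gives $\sum\mu_jN(w_j)\to N(x)$. By Lemma 1.1,

$$\limsup\sum\mu_j\tau(Sx,Sw_j)\le\eta N(x)\quad\text{for every }\eta>0 .$$

So these mixtures satisfy (2), and (5) shows that $\varphi_S(x)\le\alpha$. ∎

THEOREM 1.1. *Let $\varphi$ be as above and let $h$ be closed, proper and convex. Then $\varphi_S\le h$ if and only if the following holds: whenever $\ell$ is affine, $\lambda>0$ and $\ell\le\varphi+\lambda N$, there is $v$ with*

$$\|v\|_q\le1,\qquad \ell(x)\le h(x)+\lambda v'Sx\quad\text{for all }x .$$

PROOF. Apply (1) to $h-\ell$ and $\lambda S$. It shows that such a $v$ exists exactly when $\ell\le h+\lambda N$. The stated property therefore says that $(\varphi+\lambda N)^{**}\le h+\lambda N$ for all $\lambda>0$. By Lemma 1.2 this means $\varphi_S\le h$. ∎

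When $\varphi=h$ is the indicator function of $\{x:Ax\ge0\}$, this theorem and Farkas' lemma give the transposition theorem of [13] for $1<p<\infty$.

## 2. Notation and preliminary results

Let $X=\{x:g(x)\ge0\}$. From now on $\varphi$ equals $f$ on $X$ and $+\infty$ elsewhere. Condition $(A)$ is assumed throughout this section. Define

$$h(x)=\sup\{\ell(x):\ \ell\text{ affine},\ \ell\le f-y'g\text{ for some }y\ge0\}.$$

Then $h$ is closed, proper and convex, and $h\le\varphi^{**}$. Put

$$\rho(S)=\sup\{\varphi_S(x)-h(x):\ h(x)<\infty\}. \tag{6}$$

The first lemma is standard, and we include its proof for completeness.

LEMMA 2.1. *Every affine minorant of $h$ is a minorant of $f-y'g$ for some $y\ge0$. If $g$ is affine, then $h=f^{**}$ on $X$ and $h=+\infty$ elsewhere.*

PROOF. Suppose $g(\hat x)>0$. Let $E$ be the set of $(\xi,\beta)$ such that $\xi'x-\beta$ is a minorant of $f-y'g$ for some $y\ge0$. It is nonempty and convex, and it is preserved by increasing $\beta$. Its members satisfy

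$$0\le y'g(\hat x)\le f(\hat x)-\xi'\hat x+\beta .$$

This bounds $\beta$ below for fixed $\xi$. It also bounds $y$ along any convergent sequence in $E$, so $E$ is closed. Thus $E$ is the epigraph of a closed proper convex function $\psi$. By definition $h=\psi^*$. Hence $h^*=\psi$, which is the first assertion.

Suppose $g$ is affine. Then $f^{**}$ is finite and $h=\sup_{y\ge0}(f^{**}-y'g)$, which gives the second assertion. A feasible convex program with a finite objective function, affine constraints and finite value has a Kuhn–Tucker vector [15, Theorem 28.2]. So $\ell\le f^{**}$ on $X$ implies $\ell\le f^{**}-y'g\le f-y'g$ for some $y\ge0$. ∎

For any finite convex function $W$ on $R^n$ put

$$\Gamma(W)=\sup\{(\varphi+W)^{**}(x)-h(x)-W(x):\ h(x)<\infty\}.$$

This is nonnegative, since $h+W$ is a closed convex minorant of $\varphi+W$.

LEMMA 2.2. *Let $W,W_1,W_2$ be finite convex functions.*

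(a) *If $W_2-W_1$ is convex, then $\Gamma(W_1)\le\Gamma(W_2)$.*

(b) *If $\lambda>1$, then $\Gamma(\lambda W)\le\lambda\Gamma(W)$.*

(c) *$\Gamma(\lambda N)$ increases to $\rho(S)$ as $\lambda\to\infty$, and $\Gamma(N)=0$ if and only if $\rho(S)=0$.*

PROOF. The function $(\varphi+W_1)^{**}+W_2-W_1$ is a closed convex minorant of $\varphi+W_2$. This gives (a).

The function $\lambda^{-1}(\varphi+\lambda W)^{**}+(1-\lambda^{-1})h$ is a closed convex minorant of $\varphi+W$. It is therefore at most $h+W+\Gamma(W)$. Rearranging at the points where $h$ is finite gives (b).

The first part of (c) follows from (a) and Lemma 1.2, on interchanging two suprema. The second part then follows from (b). ∎

Under a growth condition, $\rho(S)=0$ can be tested without computing $\varphi_S$. For $h(x)<\infty$, let $V(x)$ be the set of $d$ such that $h$ is finite and affine on $[x-\varepsilon d,x+\varepsilon d]$ for some $\varepsilon>0$. It is a subspace, namely the projection to $R^n$ of the directions of the smallest face of the epigraph of $h$ containing $(x,h(x))$. Call $x$ *$S$-extreme* if there is no nonzero $d\in V(x)$ for which $Sd$ is a real multiple of $Sx$.

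LEMMA 2.3. *Suppose $h(x)/|x|\to\infty$ as $|x|\to\infty$. Then $\rho(S)=0$ if and only if $\varphi(x)=h(x)$ at every $S$-extreme point.*

PROOF. Suppose equality holds at the $S$-extreme points. For each $c$, the minimizers of $h+N+c'x$ form a nonempty compact convex set. Let $x$ be an extreme point of this set. If $d\in V(x)$ and $Sd=tSx$, then $N(x+sd)=(1+st)N(x)$ for small $|s|$. The minimized function is then affine, hence constant, on a segment centred at $x$, so $d=0$. Thus $x$ is $S$-extreme and $\varphi(x)=h(x)$.

It follows that $\varphi+N+c'x$ and $h+N+c'x$ have the same infimum for every $c$. So $\varphi+N$ and $h+N$ have the same affine minorants. Hence $\Gamma(N)=0$, and $\rho(S)=0$ by Lemma 2.2.

Conversely let $\rho(S)=0$, so that $(\varphi+N)^{**}=h+N$, and let $x$ be $S$-extreme. The function $\varphi+N$ is proper, lower semicontinuous and of superlinear growth. The convex hull of such a function is closed and, where finite, is attained by a mixture [16, Corollary 3.47]. So some mixture with mean $x$ satisfies

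$$\sum\mu_j[\varphi(w_j)+N(w_j)]=h(x)+N(x).$$

By (4), the convexity of $h$ and the inequality $h\le\varphi$, this forces

$$\varphi(w_j)=h(w_j),\qquad\sum\mu_jh(w_j)=h(x),\qquad B(Sx,Sw_j)=0 .$$

Hence $h$ is affine on the convex hull of the $w_j$, whose relative interior contains $x$. Therefore $w_j-x\in V(x)$, and $S(w_j-x)$ is a multiple of $Sx$. So every $w_j$ equals $x$, and $\varphi(x)=h(x)$. ∎

## 3. Necessary and sufficient conditions for optimality

For a feasible point $x_0$ we shall use the conditions

$$y\ge0,\qquad\|v\|_q\le1,\qquad y'g(x_0)=0,\qquad v'Sx_0=\|Sx_0\|_p, \tag{7}$$

$$\nabla y'g(x_0)=\nabla f(x_0)+S'v, \tag{8}$$

$$L(x,y,v)\ge L(x_0,y,v)\quad\text{for all }x\in R^n. \tag{9}$$

Conditions (7) and (8) are those of [13]. Condition (9) implies (8), and the two are equivalent when $f$ is convex and $g$ concave. Hölder's inequality gives

$$L(x,y,v)\le F(x)\qquad(x\in X,\ y\ge0,\ \|v\|_q\le1), \tag{10}$$

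with equality at $x_0$ exactly when (7) holds.

THEOREM 3.1. *Suppose $(A)$ holds and $\rho(S)=0$. If $x_0$ is optimal for $(P)$, then some $y$ and $v$ satisfy (7)–(9).*

PROOF. The constant $F(x_0)$ is a minorant of $\varphi+N$. Theorem 1.1 gives $v$ with $\|v\|_q\le1$ and $F(x_0)-v'Sx\le h(x)$ for all $x$. Lemma 2.1 then gives $y\ge0$ with $F(x_0)\le L(x,y,v)$ for all $x$. Comparison with (10) at $x_0$ yields (7) and (9). ∎

For concave constraints the qualification of [13] can be used instead of $(A)$. Let $Z_0$ be the set of $z$ such that $F'(x_0;z)<0$ and $\nabla g_i(x_0)'z\ge0$ whenever $g_i(x_0)=0$. Theorem 3.1 of [13], which needs no convexity, states that (7) and (8) have a solution if $x_0$ is optimal and $Z_0$ is empty.

THEOREM 3.2. *Suppose $g$ is concave, $f$ has an affine minorant, and $\varphi_S\le f^{**}$ on $X$. If $x_0$ is optimal for $(P)$ and $Z_0$ is empty, then some $y$ and $v$ satisfy (7)–(9).*

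PROOF. Take $y$ and $v$ satisfying (7) and (8). By Lemma 1.2,

$$F(x_0)\le(\varphi+N)^{**}(x_0)\le\varphi_S(x_0)+N(x_0)\le f^{**}(x_0)+N(x_0),$$

so $f^{**}(x_0)=f(x_0)$. A subgradient of the finite convex function $f^{**}$ at $x_0$ therefore gives an affine minorant of $f$ which is exact at $x_0$. Its slope must be $\nabla f(x_0)$. Thus $f$ lies above its tangent plane at $x_0$, and so does the convex function $-y'g$. Now (9) follows from (8). ∎

THEOREM 3.3. *For arbitrary $f$ and $g$, a feasible point $x_0$ for which (7) and (9) have a solution is optimal for $(P)$.*

PROOF. For $x\in X$ we have $F(x)\ge L(x,y,v)\ge L(x_0,y,v)=F(x_0)$. ∎

## 4. Duality

THEOREM 4.1. (*Weak Duality*) *For arbitrary $f$ and $g$, $\sup(D)\le\inf(P)$.*

PROOF. This follows from (10). ∎

Without convexity, the infimum in $(D)$ cannot be replaced by stationarity. To see this, take any $x\in X$ and any $u$. Let $y=0$ and $v=v(Sx)$, and add to $f$ the linear term with coefficient $-\nabla f(u)-S'v$. Then $u$ is stationary, and weak duality would read $f(x)\ge f(u)+\nabla f(u)'(x-u)$.

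THEOREM 4.2. (*Strong Duality*) *Under the hypotheses of Theorem 3.1 or of Theorem 3.2, $(D)$ has an optimal solution $(y,v)$ with $G(y,v)=F(x_0)$, and the infimum defining $G(y,v)$ is attained at $u=x_0$.*

PROOF. By (7) and (9), $G(y,v)=L(x_0,y,v)=F(x_0)$. Now use Theorem 4.1. ∎

Let $(P_{c,\lambda})$ and $(D_{c,\lambda})$ be the problems obtained on replacing $f(x)$ by $f(x)+c'x$ and $S$ by $\lambda S$, where $\lambda>0$. The symbols $\varphi$, $h$ and $N$ continue to refer to the original data. Put

$$\Delta_p(\lambda)=\sup_c\,\big[\inf(P_{c,\lambda})-\sup(D_{c,\lambda})\big],$$

counting the difference as zero when both values are $-\infty$. We come to the main result.

THEOREM 4.3. (*Exact Gap*) *Suppose $(A)$ holds and $1<p<\infty$.*

(a) *Each $(D_{c,\lambda})$ attains its supremum when this is finite, and*

$$\inf(P_{c,\lambda})-\rho(S)\le\sup(D_{c,\lambda})\le\inf(P_{c,\lambda}).$$

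(b) *For every choice of $f$, $g$, $S$ and $p$, the constant $\rho(S)$ is the best possible: $\Delta_p(\lambda)$ increases to $\rho(S)$ as $\lambda\to\infty$.*

(c) *$\Delta_p(1)=0$ if and only if $\rho(S)=0$. Thus if there is no gap for any $c$, for one exponent and one matrix, the same is true for every exponent in $(1,\infty)$ and every matrix whose null space contains $\ker S$.*

PROOF. Fix $v$ and a real number $\gamma$. By Lemma 2.1 and the definition of $h$, the affine function $\gamma-c'x-\lambda v'Sx$ is a minorant of some $f-y'g$ with $y\ge0$ if and only if it is a minorant of $h$. Hence

$$\max_{y\ge0}\ \inf_x\,[f(x)+c'x+\lambda v'Sx-y'g(x)]=\inf_x\,[h(x)+c'x+\lambda v'Sx].$$

Maximizing over $v$ and using (1), we obtain attainment and the formula

$$\sup(D_{c,\lambda})=\inf_x\,[h(x)+c'x+\lambda N(x)]. \tag{11}$$

The value of $(P_{c,\lambda})$ is the same expression with $\varphi$ in place of $h$. So, for finite $\delta\ge0$, the inequality $\Delta_p(\lambda)\le\delta$ says that every affine minorant of $\varphi+\lambda N$ is a minorant of $h+\lambda N+\delta$. This is the inequality $\Gamma(\lambda N)\le\delta$. Therefore

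$$\Delta_p(\lambda)=\Gamma(\lambda N_p). \tag{12}$$

All the assertions now follow from Lemma 2.2(c). For the last one, recall that $\varphi_S$ does not involve $p$ and does not increase when $\ker S$ is enlarged. ∎

At a fixed weight a positive gap may depend on $p$. The next theorem shows how much it can change. Write $\Delta_p=\Delta_p(1)$.

THEOREM 4.4. (*Change of Exponent*) *Suppose $(A)$ holds and $1<p<r<\infty$.*

(a) *$\Delta_r\le\kappa\Delta_p$, where $\kappa=\dfrac{r-1}{p-1}\,k^{(p-1)(1/p-1/r)}$.*

(b) *If $\|Sx\|_r\le K$ on $X$ for some $K>0$, then*

$$\Delta_p\le\Delta_r+C\,(kK)^{1-p/r}\,\Delta_r^{\,p/r},$$

*where $C$ depends only on $p$ and $r$. The exponent of $\Delta_r$ in the last term cannot be increased, even for $n=k=2$ and fixed $K$.*

PROOF. (a) At a point $z$ with no zero coordinate, the second derivative of $\|\cdot\|_p$ in the direction $d$ is

$$(p-1)\,\|z\|_p^{1-p}\,\min_{t\in R}\sum_i|z_i|^{p-2}(d_i-tz_i)^2 .$$

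Since $|z_i|\le\|z\|_r$ and $\|z\|_p\le k^{1/p-1/r}\|z\|_r$, we have

$$\|z\|_r^{1-r}|z_i|^{r-2}\le\|z\|_r^{1-p}|z_i|^{p-2}\le k^{(p-1)(1/p-1/r)}\|z\|_p^{1-p}|z_i|^{p-2}.$$

So $\kappa\|\cdot\|_p-\|\cdot\|_r$ has nonnegative second derivatives off the coordinate hyperplanes. It is continuously differentiable off the origin. Hence it is convex on each line which misses the origin and lies in no coordinate hyperplane. For $k\ge2$ it is then convex everywhere by continuity, and for $k=1$ it equals $(\kappa-1)|z|$. By (12) and Lemma 2.2,

$$\Delta_r=\Gamma(N_r)\le\Gamma(\kappa N_p)\le\kappa\Delta_p .$$

(b) Put $\theta=p/r$. We first show that

$$B_p(a,b)\le C\,(k\|b\|_r)^{1-\theta}B_r(a,b)^\theta\qquad(a,b\in R^k). \tag{13}$$

For real $s,t$ let

$$\beta_p(s,t)=|t|^p-|s|^p-p\,(\operatorname{sgn}s)|s|^{p-1}(t-s)\ge0 .$$

The functions $\beta_p$ and $\beta_r^\theta$ are continuous and positively homogeneous of degree $p$. On the unit circle $\beta_r$ vanishes only at the two points with $s=t$. Near these points both $\beta_p$ and $\beta_r$ lie between positive multiples of $(t-s)^2$. Hence $\beta_p\le C_0\beta_r^\theta$, with $C_0$ depending only on $p$ and $r$.

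If $a=0$ or $b=0$, then (13) holds with $C=1$. Otherwise we may suppose by homogeneity that $\|a\|_r=\|b\|_r=1$, so that $\|a\|_p\ge1$. Expanding gives

$$\sum_i\beta_p(a_i,b_i)=\beta_p(\|a\|_p,\|b\|_p)+p\|a\|_p^{p-1}B_p(a,b),$$

and the same identity holds for $r$. Therefore

$$pB_p(a,b)\le\sum_i\beta_p(a_i,b_i)\le C_0k^{1-\theta}\Big(\sum_i\beta_r(a_i,b_i)\Big)^\theta=C_0k^{1-\theta}\big(rB_r(a,b)\big)^\theta ,$$

which proves (13).

Now suppose $\Delta_r<\infty$ and $h(x)<\infty$. Choose mixtures in $X$ with $w\to x$ along which $\sum\mu_j(\varphi+N_r)(w_j)$ tends to $(\varphi+N_r)^{**}(x)$. Put

$$e=\sum\mu_j\varphi(w_j)-h(x),\qquad J_r=\sum\mu_jB_r(Sx,Sw_j),$$

and define $J_p$ in the same way. By (4) and (12), $\limsup(e+J_r)\le\Delta_r$. Also $J_r\ge0$, and $\liminf e\ge0$ because $h\le\varphi^{**}$. So the upper limits of $e$ and of $J_r$ are each at most $\Delta_r$.

By (13) and the concavity of $t^\theta$, we have $J_p\le C(kK)^{1-\theta}J_r^\theta$. Using (4) again,

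$$(\varphi+N_p)^{**}(x)-h(x)-N_p(x)\le\liminf(e+J_p)\le\Delta_r+C(kK)^{1-\theta}\Delta_r^\theta .$$

The inequality in (b) follows from (12).

For sharpness take affine constraints describing $X=[1,2]\times[-1,1]$, and let

$$f(x)=(1-x_2^2)^2,\qquad Sx=(x_1,\varepsilon x_2),\qquad0<\varepsilon\le1 .$$

We may take $K=3$. By Lemma 2.1, $h$ is zero on $X$ and infinite elsewhere. Writing $x\in X$ as a mixture of the points $(x_1,\pm1)$ shows that

$$\Delta_p\le\max_{1\le x_1\le2}\big[\|(x_1,\varepsilon)\|_p-x_1\big]\le\varepsilon^p/p .$$

For $c=0$ the dual value is $1$ by (11). The primal value is at least $\|(1,\varepsilon/2)\|_p$, since $F\ge25/16$ at the points of $X$ with $|x_2|\le1/2$. Thus $\Delta_p$ has exact order $\varepsilon^p$ as $\varepsilon\to0$, and likewise $\Delta_r$ has exact order $\varepsilon^r$. ∎

This example also shows that Theorem 4.3(c) fails for $p=\infty$ and $p=1$. On $X$ the function $\|Sx\|_\infty=x_1$ is linear, and $f$ vanishes at the vertices. Formula (11) holds for any norm, so there is no gap for any $c$, although $\rho(S)>0$. For $p=1$ the same happens with $Sx=(x_1+\varepsilon x_2,\ x_1-\varepsilon x_2)$.

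## 5. Special cases

We first let the matrix vary.

THEOREM 5.1. *Suppose $(A)$ holds. There is no gap for any $c$, any $S$ and any $p\in(1,\infty)$ if and only if $\varphi_I=h$.*

*If also $h(x)/|x|\to\infty$, then $\rho(S)=0$ for all $S$ with $k$ rows if and only if $\varphi(x)=h(x)$ whenever $h(x)<\infty$, $\dim V(x)\le k$, and $V(x)$ contains no nonzero multiple of $x$.*

PROOF. The first assertion follows from (3) and Theorem 4.3. For the second, by Lemma 2.3, we need only identify the points which are $S$-extreme for some $S$ with $k$ rows. If $\dim V(x)>k$, then $V(x)$ meets $\ker S$ nontrivially. If $0\ne x\in V(x)$, we can take $d=x$. In neither case is $x$ an $S$-extreme point. In the remaining case, choose $S$ injective on $V(x)$ with $Sx=0$. Then $x$ is $S$-extreme. ∎

Faces of dimension at most $k$ play a similar part in the theorem of Li and Xie [11] on relaxations which remain exact under $k$ added linear constraints. For the norm, faces containing the radial direction are exempt.

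As an example, let $g(x)=Ax$ and $f(x)=\omega(x'Qx)$, where $Q$ is positive semi-definite and $\omega$ is any nondecreasing differentiable function. Then $(A)$ holds. Put $\gamma(x)=(x'Qx)^{1/2}$, and for $t\ge0$ let

$$\sigma(t)=\inf\Big\{\sum\mu_j\,\omega(t_j^2):\ t_j\ge0,\ \sum\mu_jt_j=t\Big\}.$$

The function $\sigma$ is convex and is least at $0$, so it is nondecreasing. Hence $\sigma\circ\gamma$ is a finite convex minorant of $f$, and $\sigma\circ\gamma\le h$. For $x\in X$ with $\gamma(x)>0$, the mixtures $w_j=t_jx/\gamma(x)$ give $\varphi_I(x)\le\sigma(\gamma(x))$. For $\gamma(x)=0$ the same bound follows from $\varphi(x)=\sigma(0)$.

So $\varphi_I=h$, and there is no gap for any $c$, $S$ or $p$. With $Q=I$ and $\omega(s)=s+\sin s$, the function $f$ is neither convex nor invex, since it has stationary points which are not minimizers.

For a quadratic $f$ and one quadratic constraint, the criterion becomes linear algebra.

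THEOREM 5.2. *Let $m=1$, let $f$ and $g$ be quadratic, and let $g$ be positive somewhere. Suppose $H(y)=\nabla^2f-y\nabla^2g$ is positive definite for some $y\ge0$. Let $y_-<y_+\le\infty$ be the ends of the interval of $y\ge0$ on which $H(y)$ is positive semi-definite. Form the pairs $(U,M)$ given by*

* *$U=\{g>0\}$, $M=\ker H(y_-)$, if $y_->0$;*
* *$U=\{g<0\}$, $M=\ker H(y_+)$, if $y_+<\infty$ and $g$ is negative somewhere.*

*For $1<p<\infty$, there is no gap for any $c$ if and only if each such pair satisfies one of the following:*

(i) *$M\cap\ker S\ne\{0\}$;*

(ii) *$M+\ker S=R^n$ and $U\cap\ker S=\emptyset$.*

PROOF. The function $f-yg$ has an affine minorant exactly when it is convex. So $h$ is the supremum of $f-yg$ over the stated interval, and $h$ has superlinear growth. Where $g\ge0$ it equals $f-y_-g$. Where $g<0$ it equals $f-y_+g$, which is infinite if $y_+=\infty$.

Thus $h<\varphi$ precisely on the open sets $U$, and there $V(x)=M$. By Theorem 4.3 and Lemma 2.3, the gap vanishes for all $c$ if and only if no point of these sets is $S$-extreme. Under (i) no point of $U$ is. If (i) fails, the requirement is that $Sx$ be a nonzero element of $SM$ for every $x\in U$. This says that $U\subseteq(M+\ker S)\setminus\ker S$. Since $U$ is open and nonempty, this is (ii). ∎

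For a ball with added linear inequalities, whose normals take the place of the rows of $S$, (i) is the sufficient condition of Hsia and Sheu [6]. Their condition improves one of Jeyakumar and Li [8]. Theorem 5.2 shows that for $(P)$ there is exactly one further possibility.

That possibility does occur. Take $f(x)=-|x|^2$, $g(x)=1-|x-a|^2$ and $S=I$. Then (i) fails, while (ii) holds exactly when $|a|\ge1$. If $|a|<1$, then $h=f-g$ is affine on $X$, and each point of $X$ is a mixture of $0$ and a boundary point on the same ray. So $\varphi_I-h\le g(0)$ on $X$. Equality holds at $0$ because $f$ is Lipschitz on $X$. Hence

$$\rho(I)=\max\{0,\,1-|a|^2\},$$

whereas the elementary bound $\sup_X(\varphi-h)$ on the gap equals $1$ for every $a$.

It remains to recover the theorem of Mond and Schechter. Let $f$ be convex and $g$ concave, let $x_0$ be optimal, and let $Z_0$ be empty. Then $\varphi_S\le\varphi=f^{**}$ on $X$, so the hypotheses of Theorem 3.2 hold. Every triple $(y,u,v)$ feasible for the dual in [13] has value $G(y,v)$, because $u$ minimizes the convex function $L(\cdot,y,v)$. The triple $(y,x_0,v)$ supplied by our Theorem 4.2 is therefore optimal for that dual and has value $F(x_0)$. This is the strong duality theorem of [13].
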